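# The Exact Cost of Learning in Risk-Sensitive Linear Quadratic Gaussian Control

Claude

*Autonomous unpublished manuscript*

**Abstract—**This paper determines the best long-run risk-sensitive performance achievable on an unknown linear Gaussian system when the learning process is itself charged by the exponential cost. The system may be unstable and partially observed, and its dynamics and noise covariance range over an arbitrary compact set. A finite cost is possible when the level $\gamma$ is above the minimax adaptive $\ell_2$ gain, and impossible when it is below. For all but countably many levels above this threshold, the optimal regret against any continuous benchmark equals a supremum over priors, each evaluated by one game Riccati equation. Only priors that no robust experiment can refute enter the supremum. For convex, linearly parameterized model sets, these priors are identified by a matrix inequality. A dual-loop learning algorithm approaches the optimum. Examples show that the optimal cost can jump with $\gamma$, and that it is not determined by the optimal costs of averaged models.

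**Index Terms—**Risk-sensitive LQG, robust reinforcement learning, dual control.

## I. Introduction

Risk-sensitive linear quadratic Gaussian control, also called LEQG control, minimizes the expected exponential of a quadratic cost [2], [3]. Its appeal is robustness. It is equivalent to a zero-sum dynamic game [4], and a bound on the exponential cost also bounds the quadratic cost under causal perturbations of the noise, in terms of their power [5].

Cui, Başar and Jiang [1] proposed this criterion as a foundation for reinforcement learning under model mismatch. Building on [6], they studied a dual-loop policy iteration and learned the LEQG gain from a batch of data. Xu, Gao and He [7] obtained sublinear regret in an episodic setting. In these works, the exponential cost is evaluated for a policy that has already been learned. However, mismatch also corrupts the data from which the policy is learned. To protect the whole feedback loop, the learner must be placed inside the exponential.

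For risk-neutral costs, learning has sublinear regret and leaves the long-run average unchanged [8], [9]. The exponential cost is different: it is governed by exponentially rare trajectories, on which one plant can imitate another indefinitely. Adaptive procedures for risk-sensitive Markov control have been studied under ergodicity conditions [10]. The closest work for linear systems is deterministic minimax adaptive control [11]–[15], which bounds, and in special cases computes, the $\ell_2$ gain of a loop containing a learner. It does not give the long-run cost under persistent Gaussian noise.

### A. Contributions of this Paper

We characterize the long-run LEQG costs that one causal controller can achieve simultaneously on a compact set of models. No common stabilizing gain, identifiability condition or small-risk condition is imposed. There are three contributions.

1. Each prior on the models defines an indefinite linear quadratic game. We prove that either a robust experiment refutes the prior or its Riccati equation has a stabilizing solution (Theorem 1).
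2. Each unrefuted prior imposes a linear constraint on the achievable costs. Outside a countable set of levels, these are the only constraints (Theorem 2).
3. We construct a learner whose guarantee holds along every output sequence (Theorem 3).

Several ingredients come from earlier work. Rantzer [13] uses accumulated prediction errors as an information state, and his Bellman inequalities contain the games of uniform priors on two models. Our outer loop is Blackwell's approachability method [16] with exponential weights [17]; see [18] for finite-state dynamics. The link between Toeplitz operators and Riccati equations is classical [19]. Dividing a disturbance by magnitude between two controllers appears in [20]. The main difficulty here is the unbounded state: a learner could postpone its losses by letting the state grow, and a change of policy can cost as much as the entire past.

### B. Organization of the Paper

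Section II formulates the problem, and Section III states its solution. Section IV presents the algorithm, Section V gives two examples, and Section VI concludes. The proofs are in five appendices.

### C. Notations

For symmetric $P$, possibly indefinite, $|x|_P^2=x^\top Px$. For sequences, $\langle z,s\rangle_T=\sum_{t<T}z_t^\top s_t$ and $\|z\|_T^2=\langle z,z\rangle_T$. The subscript is omitted when $T=\infty$. A matrix is stable if its eigenvalues lie in the open unit disk. Lebesgue measure on $\mathbb R^p$ is normalized so that $\int e^{-|y|^2/2}dy=1$. Constants $c,C$ may change between lines, but never depend on time or on the output sequence.

## II. Preliminaries

### A. LEQG Control of an Unknown System

At time $t$, the controller applies $u_t\in\mathbb R^m$ and then observes $y_t\in\mathbb R^p$. Let $z_t=(u_t,y_t)$. Each model $\theta\in\mathcal M$ is written in innovations form,

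$$
y_t=C_\theta\xi_t^\theta+E_\theta u_t+\Sigma_\theta^{1/2}w_t,\qquad
\xi^\theta_{t+1}=F_\theta\xi_t^\theta+G_\theta z_t,\qquad \xi_0^\theta=0,
\tag{1}
$$

where the $w_t$ are independent standard Gaussian vectors.

**Assumption 1.** $\mathcal M$ is a compact metric space, the matrices in (1) are continuous in $\theta$, $F_\theta$ is stable, and $\Sigma_\theta\succ0$.

Only the predictor is required to be stable. A partially observed plant takes the form (1) through its steady-state Kalman filter, with the corresponding initial covariance. A fully observed plant $x_{t+1}=Ax_t+Bu_t+Dw_t$, with $x_0=0$ and $DD^\top\succ0$, corresponds to $y_t=x_{t+1}$, $\xi_t=x_t$, $F=0$ and $[C,E]=[A,B]$.

A controller $\pi$ chooses $u_t$ as a Borel function of $y_0,\dots,y_{t-1}$ and, unless it is deterministic, an independent random seed. Its cost is

$$
J_\gamma(\pi,\theta)=\limsup_{T\to\infty}\frac{2\gamma^2}{T}\log\mathbb E_\theta\exp\Big(\frac{\|z\|_T^2}{2\gamma^2}\Big).
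\tag{2}
$$

Positive definite weights on $u$ and $y$ are absorbed by rescaling. The cost is nonincreasing in $\gamma$. Let $J^*_\gamma(\theta)$ be its infimum when $\theta$ is known.

**Problem 1.** For a continuous benchmark $\beta:\mathcal M\to\mathbb R$, determine

$$
\mathcal R_\gamma(\beta)=\inf_\pi\sup_{\theta\in\mathcal M}\,[J_\gamma(\pi,\theta)-\beta(\theta)].
\tag{3}
$$

The choice $\beta=J_\gamma^*$ gives the optimal regret per step, and $\beta=0$ gives the optimal worst-case cost. In general, $\mathcal R_\gamma(\beta)\le0$ means that the costs $\beta$ can be met simultaneously to any accuracy.

### B. The Zero-Sum Dynamic Game of a Prior

Put $\lambda=\gamma^{-2}$. We index levels by $\gamma$ or $\lambda$, as convenient. For any signal $z$, solving (1) for the noise defines a sequence $w^\theta$. Set

$$
\Phi_T^\lambda(\theta)=\lambda\|z\|_T^2-\|w^\theta\|_T^2.
$$

We write $\Phi_T^\lambda(\theta;z,\xi)$ to display the signal and the initial predictor state, which is zero by default. For a deterministic controller,

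$$
\mathbb E_\theta e^{\lambda\|z\|_T^2/2}=(\det\Sigma_\theta)^{-T/2}\int e^{\Phi_T^\lambda(\theta)/2}\,dy_0\cdots dy_{T-1}.
\tag{4}
$$

A *prior* $\mu$ is a finitely supported probability measure on $\mathcal M$. Stack the predictors of a finite set containing its support into $\xi_{t+1}=F\xi_t+Gz_t$. Predictors with equal $(F_\theta,G_\theta)$ may share one state. The averaged payoff $\Phi_T^\lambda(\mu)=\mathbb E_\mu\Phi_T^\lambda(\theta)$ has the stage cost

$$
g_\mu(\xi,z)=\lambda|z|^2-\mathbb E_\mu|y-C_\theta\xi^\theta-E_\theta u|^2_{\Sigma_\theta^{-1}}.
$$

**Definition 1.** The prior $\mu$ is *regular* if there are $P=P^\top$, $\Pi\succ0$, $\Gamma\succ0$ and gains $K,L_1,L_2$ such that, identically,

$$
g_\mu(\xi,z)+|F\xi+Gz|_P^2-|\xi|_P^2=|v|_\Pi^2-|r|_\Gamma^2,
\tag{5}
$$

where $v=u+K\xi$ and $r=y-L_1\xi-L_2u$, and the loop closed by $v=r=0$ is stable. Its *Riccati value* is

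$$
V_\gamma(\mu)=-\gamma^2\big(\log\det\Gamma+\mathbb E_\mu\log\det\Sigma_\theta\big).
\tag{6}
$$

Identity (5) is the game algebraic Riccati equation with the squares completed. Its solution is unique (Lemma 2), and we write $P_\mu,\Gamma_\mu$ when needed. For a point mass, (6) is the classical LEQG formula for $J^*_\gamma(\theta)$.

### C. Robust Adaptive Controllers

**Definition 2.** A deterministic controller is *$\lambda$-robust* if $\Phi_T^\lambda(\theta)$ is bounded above over all $\theta\in\mathcal M$, all $T$ and all output sequences. It is *$\lambda$-safe* if zero is such a bound.

Let $\lambda_{\rm ad}$ be the supremum of the levels at which a safe controller exists. Then $\gamma_{\rm ad}=\lambda_{\rm ad}^{-1/2}$ is the minimax adaptive $\ell_2$ gain from $w$ to $z$, the quantity studied in [12]–[15].

## III. The Exact Cost of Learning

### A. Binding Priors

**Definition 3.** A prior $\mu$ is *refutable* at level $\lambda$ if some $\lambda$-robust controller achieves

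$$
\limsup_{T\to\infty}\ \sup_y\ \Phi_T^\lambda(\mu)<0.
$$

It is *binding* at level $\lambda$ if there is a level in $(0,\lambda)$ at which it is not refutable.

A refutation is an experiment whose averaged prediction error is certain to outweigh its cost, and which never risks an unbounded loss on any model. The notion is deterministic. Refutability at $\lambda$ implies refutability at every smaller level.

**Theorem 1.** *Let $\gamma>\gamma_{\rm ad}$.*

1. *Every point mass is binding, and every binding prior is regular.*
2. *Among the priors on a fixed finite set, the binding priors form a union of connected components of the regular priors.*
3. *Suppose that $F_\theta,G_\theta,\Sigma_\theta$ do not depend on $\theta$ and that $\mathcal M$ is a convex set of matrices $\theta=[C_\theta,E_\theta]$. Use one shared predictor state, and let $\bar\theta=\mathbb E_\mu\theta$. Then $\mu$ is binding if and only if it is regular and $P_\mu\preceq P_{\bar\theta}$.*

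The proof is in Appendix B.

### B. The Optimal Regret

Define

$$
\mathcal S_\gamma(\beta)=\sup_{\mu\ \text{binding}}\big[V_\gamma(\mu)-\mathbb E_\mu\beta\big].
\tag{7}
$$

The following theorem is the main result. It is proved in Appendices C and E.

**Theorem 2.** *Under Assumption 1, the following statements hold.*

1. *If $\gamma<\gamma_{\rm ad}$, every controller has infinite cost on some model.*
2. *If $\gamma>\gamma_{\rm ad}$, every controller with finite cost on all models satisfies $\mathbb E_\mu J_\gamma(\pi,\theta)\ge V_\gamma(\mu)$ for every binding prior $\mu$.*
3. *For every $\gamma>\gamma_{\rm ad}$ and every continuous $\beta$, $\mathcal R_\gamma(\beta)$ is finite and*
$$
\lim_{\gamma'\downarrow\gamma}\mathcal R_{\gamma'}(\beta)=\mathcal S_\gamma(\beta).
\tag{8}
$$
*Moreover, $\mathcal R_\gamma(\beta)=\mathcal S_\gamma(\beta)$ outside a countable set of levels that does not depend on $\beta$.*

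Section V-A shows that exceptional levels do occur.

### C. Convex Model Sets

In the setting of Theorem 1.3,

$$
g_\mu=g_{\bar\theta}-|(\xi,u)|^2_{S_\mu},\qquad
S_\mu=\mathbb E_\mu(\theta-\bar\theta)^\top\Sigma^{-1}(\theta-\bar\theta).
\tag{9}
$$

For state feedback, $I+\gamma^2P_\mu$ therefore solves the generalized Riccati equation of [1] for the mean plant, with the cost weight $I$ on $(x,u)$ replaced by $I-\gamma^2S_\mu$. Only $\bar\theta$, $S_\mu$ and $\mathbb E_\mu\beta$ matter. By Carathéodory's theorem, (7) is then a finite-dimensional optimization problem.

**Corollary 1.** *In the setting of Theorem 1.3, for every $\gamma>\gamma_{\rm ad}$,*
$$
\inf_\pi\sup_\theta J_\gamma(\pi,\theta)=\max_\theta J_\gamma^*(\theta).
$$

Thus ignorance of the model does not raise the worst-case cost on such a set, although it can raise the cost of individual models.

## IV. A Dual-Loop Learning Algorithm

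Fix $0<\lambda<\lambda'<\lambda_{\rm ad}$ and $\delta=(\lambda'-\lambda)/7$. Let $h$ be a continuous function on $\mathcal M$ such that

$$
\mathbb E_\mu h>-\log\det\Gamma_\mu\quad\text{for every prior binding at }\lambda',
\tag{10}
$$

with $\Gamma_\mu$ computed at $\lambda'$.

A *forecast* is a sequence of Borel functions $\ell_t(y_0,\dots,y_t)$ with $\int e^{-\ell_t/2}dy_t\le1$. It defines the score

$$
f_T^\lambda(\theta)=\Phi_T^\lambda(\theta)+\sum_{t<T}\ell_t-Th(\theta).
$$

By (4), a pathwise upper bound on the score bounds the exponential cost.

### A. The Inner Loop

The inner loop runs one episode for a prior $\mu$. Its clock and predictors restart from zero; the plant is not reset. The episode ends at the first time $\tau\ge N_\mu\ge1$ at which

$$
m_\tau:=\sum_{t<\tau}\rho^{\tau-t}|z_t|^2\le\eta\,(1+\|z\|_\tau^2).
\tag{11}
$$

Here $\rho$ comes from Lemma 1. We allow $\tau=\infty$.

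*Probing mode.* If $\mu$ is not binding at $\lambda'$, take a controller $\pi$ that refutes it at $\lambda+6\delta$. Apply the scaled controller $\kappa\pi(\cdot/\kappa)$, with $\kappa$ large. Use $\ell_t=\delta|y_t|^2-p\log\delta$.

*Regulation mode.* If $\mu$ is binding at $\lambda'$, use (5) at that level. Fix a $(\lambda'+2\delta_0)$-safe controller $\pi^\circ$, with $\delta_0>0$. Split the signal as $z=d+z'$, with states $\xi=\xi^d+\xi'$, by

$$
\begin{aligned}
d_t^u&=-K\xi_t^d, & u_t&=d_t^u+\pi_t^\circ(y'_0,\dots,y'_{t-1}),\\
d_t^y&=L_1\xi_t^d+L_2d_t^u+r_t\mathbf 1_{\{|r_t|\le R\}}, & y_t'&=y_t-d_t^y.
\end{aligned}
\tag{12}
$$

The Riccati gain handles the small innovations $r_t$, and the safe controller handles the large ones.

Since $r$ is a stable filter of $z$, there is $\alpha>0$ with $\alpha\|r\|_T^2\le\delta_0\|z\|_T^2$ for all signals. Let $\psi(r)=|r|_\Gamma^2$ for $|r|\le R$, and $\psi(r)=\alpha|r|^2$ otherwise. Use

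$$
\ell_t=\psi(r_t)+2\log\int e^{-\psi(r)/2}dr.
$$

### B. The Outer Loop

> **Algorithm 1: Dual-Loop Risk-Sensitive Learning**
>
> 1. Choose a finite net $\mathcal N\subset\mathcal M$, a step size $\sigma>0$, and finitely many priors $\mu_i$ on $\mathcal N$ with open neighborhoods covering the simplex. Let $\nu$ be uniform on $\mathcal N$.
> 2. Run an episode for the first $\mu_i$ whose neighborhood contains $\nu$.
> 3. From this episode alone, compute $X(\theta)=f_\tau^{\lambda+3\delta}(\theta)+1$.
> 4. Multiply $\nu(\theta)$ by $e^{\sigma X(\theta)}$, normalize, and return to Step 2.

**Theorem 3.** *Assume (10). For every $\epsilon>0$, the parameters can be chosen so that the score of the entire trajectory satisfies*
$$
f_T^\lambda(\theta)\le C+\epsilon T
$$
*for all $\theta\in\mathcal M$, all $T$ and all output sequences. Consequently,*
$$
\lambda J_\lambda(\pi,\theta)\le h(\theta)-\log\det\Sigma_\theta+\epsilon.
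$$

The proof is in Appendix D.

## V. Illustrative Examples

Both examples use $x_{t+1}=ax_t+bu_t+w_t$. We write $Y=1+\gamma^2P$ for the usual Riccati variable.

### A. An Actuator of Unknown Sign

Let $a=1/2$ and $b=\pm1/3$. The controller $u=0$ shows that $\gamma_{\rm ad}\le2$.

Suppose $2<\gamma<3$. For the uniform prior, the output $y=x/2$ gives $g_\mu=\lambda|z|^2-u^2/9$, which is nonnegative whenever $\lambda\ge1/9$. This prior is therefore binding, and its Riccati value is the cost of $u=0$. By Theorem 2, **no learner improves on zero control for both signs.**

Suppose $\gamma>3$, and let a prior have mean $\bar b=s/3$. It is not regular if $s=0$. Otherwise, the substitution $\tilde u=su$ gives the known-model game with control weight

$$
\tilde R=\frac{1-\gamma^2(1-s^2)/9}{s^2}\le1.
$$

If $\tilde R>0$, monotonicity of the game value gives $Y_\mu\le Y^*$. If $\tilde R\le0$, put $U=Y_\mu/(1-Y_\mu/\gamma^2)$. Regularity requires $\tilde R+U/9>0$, so

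$$
Y_\mu=1+\frac{U\tilde R}{4(\tilde R+U/9)}\le1\le Y^*.
$$

Hence $\mathcal S_\gamma(0)=J^*_\gamma$. This is continuous in $\gamma$, so $\mathcal R_\gamma(0)=J^*_\gamma$ by (E.1): **learning is free.**

At $\gamma=3$, the averaged payoff of the uniform prior does not depend on $u$. Hölder's inequality in (4) shows that zero control is still minimax optimal. Thus the limit in (8) cannot be removed.

### B. Why the Stabilizing Solution Is Needed

Let $\gamma=2$, $b\in[0,4/3]$ and $a=0.3+0.8b$. Put $e=b-2/3$. The gain $u=-0.8x$ gives every model the same closed loop, with cost $4\log2\approx2.77$ and $\ell_2$ gain $\sqrt{1.64}/0.7<2$.

For the uniform prior on the two endpoints, (5) holds with $P_\mu=P_{\bar\theta}=1/4$ and right-hand side

$$
\tfrac14\big(u+\tfrac45x\big)^2-\tfrac12\big(y-\tfrac53x-\tfrac43u\big)^2.
$$

The closed-loop pole is $0.6$, so the prior is binding, with value $4\log2$. The known-model costs at the endpoints are approximately $1.348$ and $2.598$. Every controller therefore has worst-case regret above $0.79$ per step.

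One might try to replace $V_\gamma(\mu)$ by the optimal cost of the averaged model,

$$
V^0(\mu)=\limsup_T\frac{2\gamma^2}{T}\log\inf_\pi\int e^{\Phi_T^\lambda(\mu)/2}dy,
$$

which is the lower bound supplied by Hölder's inequality. This gives the wrong answer. Consider

$$
\beta(e)=4\log2+\tfrac18\big(\tfrac{47}{108}-e^2\big).
$$

The endpoint prior gives $\mathcal R_2(\beta)\ge1/864$. Nevertheless, $V^0(\mu)\le\mathbb E_\mu\beta$ for every prior.

To see this, integrate the last output. The square of the last input then has coefficient $\frac14+\frac13\bar b^2-\operatorname{Var}_\mu b$. If this is negative, $V^0(\mu)=-\infty$. Otherwise $\mathbb E_\mu e^2\le\frac{47}{108}+\frac83\bar e^2$, so $\mathbb E_\mu\beta\ge4\log2-\bar e^2/3$. One Riccati step from $Y=2$ gives $Y^*(e)\le2-1.44e^2/(1+4b^2)$, and hence $J_2^*(e)\le4\log2-e^2/3$. Finally, $V^0(\mu)\le J_2^*(\bar e)$ by (9).

## VI. Conclusion

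The long-run cost of learning in risk-sensitive LQG control is determined by the stabilizing Riccati solutions of binding priors. The result covers partial observation and arbitrary compact model sets, and the binding priors are explicit for convex, linearly parameterized sets.

Some questions remain open. We do not compute $\gamma_{\rm ad}$, or the value at $\gamma_{\rm ad}$ and at the exceptional levels. For general model sets, we have no algebraic test for regular components that contain no point mass. Algorithm 1 uses safe and refuting controllers as subroutines, and no claim of computational efficiency is made.

## Appendix A: Auxiliary Results

**Lemma 1.** *There are $\rho\in(0,1)$ and $c$ such that, from zero initial state,*
$$
|\xi_t^\theta|^2\le c\sum_{s<t}\rho^{t-s}|z_s|^2.\tag{A.1}
$$
*For each $\lambda,\delta>0$ there is $c$, independent of $\theta$, such that*
$$
\Phi_T^\lambda(\theta;z,\xi)\le\Phi_T^{\lambda+\delta}(\theta;z',\xi')+c\big(\|z-z'\|_T^2+|\xi|^2+|\xi'|^2\big).\tag{A.2}
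$$
*If the distance between $\theta$ and $\theta'$ is below a threshold depending only on $\delta$, then*
$$
\Phi_T^\lambda(\theta)\le\Phi_T^{\lambda+\delta}(\theta')\quad\text{for all }z,T.\tag{A.3}
$$

*Proof.* Compactness gives $\|F_\theta^t\|\le c\rho^t$, and Cauchy–Schwarz gives (A.1). The linear map $(z,\xi)\mapsto w^\theta$ is thus bounded uniformly in $\theta$ and $T$. Expanding the squares and using Young's inequality gives (A.2). The impulse response of $z\mapsto w^\theta$ is uniformly continuous in $\theta$ in the $\ell_1$ norm, which gives (A.3). ∎

For $d\in\ell_2$, the *shift* of $\pi$ by $d$ is the controller $u=d^u+\pi(y-d^y)$. Its trajectories are those of $\pi$ plus $d$. By (A.2), a shift of a $\lambda$-robust controller is robust at every smaller level.

Define operators on $\ell_2$ by $\mathcal Wz=(\sqrt{\mu(\theta)}\,w^\theta)_\theta$ and $\mathcal T=\lambda I-\mathcal W^*\mathcal W$. The next lemma is a form of the classical theory in [19].

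**Lemma 2.** *If $\mathcal T$ is invertible, there are symmetric $P,M$ and a matrix $H$, with $F+GH$ stable, such that*
$$
g_\mu(\xi,z)+|F\xi+Gz|_P^2-|\xi|_P^2=|z-H\xi|_M^2.\tag{A.4}
$$
*If $d$ starts from zero state and follows $d_t=H\xi_t^d$ for $t\ge1$, then*
$$
\mathcal Td=(Md_0,0,0,\dots).\tag{A.5}
$$
*The prior is regular exactly when $\mathcal T$ is invertible and*
$$
\Gamma=-M_{yy}\succ0,\qquad \Pi=M_{uu}-M_{uy}M_{yy}^{-1}M_{yu}\succ0.
$$
*Regularity is an open condition, and the solution of (5) is unique and continuous in the data.*

*Proof.* For each initial state $\xi$, the functional $z\mapsto\sum_{t\ge0}g_\mu(\xi_t,z_t)$ on $\ell_2$ has Hessian $2\mathcal T$. It has a unique stationary point, which is linear in $\xi$. Denote its first entry by $H\xi$ and its value by $|\xi|_P^2$. Tails of stationary trajectories are stationary, so $z_t=H\xi_t$ for all $t$. Since $z\in\ell_2$, we have $\xi_t\to0$, and $F+GH$ is stable.

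Restrict the functional to signals with an arbitrary first entry $z$ and a stationary tail. The restriction is $g_\mu(\xi,z)+|F\xi+Gz|_P^2$. It is stationary at $z=H\xi$ with value $|\xi|_P^2$, which proves (A.4).

Summing (A.4) gives $\mathcal T=\mathcal O^*M\mathcal O$, where $\mathcal O:z\mapsto z-H\xi$ is boundedly invertible. This yields (A.5). Completing the square turns (A.4) into (5) under the stated sign conditions.

Conversely, (5) has the form (A.4) with $M$ invertible. The same factorization shows that $\mathcal T$ is invertible, and that $H$ and $P$ describe its stationary point and value. Uniqueness, openness and continuity follow. ∎

By (A.5), $M^{-1}$ is the leading block of $\mathcal T^{-1}$. Hence regularity and $V_\gamma(\mu)$ do not depend on how the predictors are stacked.

For a regular prior, let $d$ be the stationary trajectory from $\xi$. Adding $d$ and its state to a trajectory leaves the right-hand side of (A.4) unchanged. The state of $d$ tends to zero, so (A.1) gives, for each $\delta>0$,

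$$
\big|\Phi_T^\lambda(\mu;z+d,\xi)-\Phi_T^\lambda(\mu;z,0)-|\xi|_P^2\big|\le\delta\|z\|_T^2+o(1).
\tag{A.6}
$$

Here and below, $o(1)$ vanishes as $T\to\infty$, uniformly over signals.

## Appendix B: Proof of Theorem 1

**Statement 1.** For a point mass, the outputs with $w^\theta=0$ keep $\Phi_T^\lambda(\theta)\ge0$. Hence it is never refutable.

Let $\mu$ be binding. Choose $\delta>0$ such that $\mu$ is not refutable at $\lambda-\delta$ and a $(\lambda+\delta)$-safe controller $\pi^\circ$ exists. Shift $\pi^\circ$ by $d\in\ell_2$. Write its trajectories as $z=z'+d$, and put $s=z+z'$. Then

$$
\Phi_T^\lambda(\mu;z)-\Phi_T^\lambda(\mu;z')=\lambda\langle d,s\rangle_T-\langle\mathcal Wd,\mathcal Ws\rangle_T.
$$

By causality, this differs from $\langle\mathcal Td,s\rangle_T$ by at most $\|\mathcal W\|\,\|s\|_T\big(\sum_{t\ge T}|(\mathcal Wd)_t|^2\big)^{1/2}$. Safety gives $\Phi_T^\lambda(\mu;z')\le-\delta\|z'\|_T^2$. The parallelogram law now yields

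$$
\Phi_T^{\lambda-\delta}(\mu;z)\le-\tfrac\delta2\|d\|^2-\tfrac\delta4\|s\|_T^2+\langle\mathcal Td,s\rangle_T+o(1).
\tag{B.1}
$$

The right-hand side is at most $-\delta\|d\|^2/2+\|\mathcal Td\|^2/\delta+o(1)$. The shifted controller is $(\lambda-\delta)$-robust and cannot refute $\mu$. Therefore $\|\mathcal Td\|\ge\delta\|d\|/\sqrt2$ for all $d$. Being self-adjoint, $\mathcal T$ is invertible.

It remains to check the signs. Take $d$ as in (A.5), so that $\langle\mathcal Td,s\rangle_T=d_0^\top Ms_0$. A safe controller has $u'_0=0$, as the output with $w_0^\theta=0$ shows.

Suppose $e^\top M_{yy}e\ge0$ for some $e\ne0$. Take $d_0=\pm(0,e)$. Both signs prescribe $u_0=0$, so the sign can be chosen after $y_0$ is observed. Choose it so that $d_0^\top Mz_0\le0$. Since $s_0=2z_0-d_0$, we get $d_0^\top Ms_0\le0$, and (B.1) refutes $\mu$. Hence $M_{yy}\prec0$.

Next take $d_0=(e,-M_{yy}^{-1}M_{yu}e)$ with $e\ne0$. Then $Md_0=(\Pi e,0)$, so $d_0^\top Ms_0=e^\top\Pi e$. If this were nonpositive, (B.1) would again refute $\mu$. Thus $\Pi\succ0$, and $\mu$ is regular. ∎

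The remaining statements use two lemmas.

**Lemma 3.** *Let $\mu$ be binding at $\lambda<\lambda_{\rm ad}$. For every $\lambda$-robust controller and every $\xi$,*
$$
\limsup_T\sup_y\Phi_T^\lambda(\mu;z,\xi)\ge|\xi|_{P_\mu}^2.
$$

*Proof.* Otherwise, shift the controller by $-d$, where $d$ is the stationary trajectory from $\xi$. By (A.6), the shifted controller refutes $\mu$ at every level below $\lambda$. ∎

If $\mu$ is regular, stability gives $\kappa>0$ such that $\sum_{t<T}|v_t|_\Pi^2\ge\kappa\|z\|_T^2$ whenever $\xi_0=0$ and $r\equiv0$.

**Lemma 4.** *At a level $\lambda<\lambda_{\rm ad}$, let $\mu$ be regular and $\nu$ binding. Suppose that, for all signals and all $T$,*
$$
\Phi_T^\lambda(\mu)+|\xi_T|_{P_\mu}^2\le\Phi_T^\lambda(\nu)+|\xi_T|_{P_\nu}^2+\tfrac\kappa2\|z\|_T^2.\tag{B.2}
$$
*Then $\mu$ is binding.*

*Proof.* Take $\delta\in(0,\kappa)$ small enough that $\nu$ is binding at $\lambda-2\delta$, with solution $P'_\nu$. Let $\pi$ be $(\lambda-\delta)$-robust with bound $C$. By (A.2), its continuation after any history is $(\lambda-2\delta)$-robust. Lemma 3 applied to this continuation gives

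$$
\Phi_T^{\lambda-2\delta}(\nu)+|\xi_T|_{P'_\nu}^2\le C.
$$

Let the outputs satisfy $r\equiv0$ for $\mu$. By (5), (B.2), (A.1) and continuity of $P'_\nu$, the left-hand side is at least $\kappa\|z\|_T^2/4$ once $\delta$ is small. This choice of $\delta$ is independent of $\pi$. Thus $z\in\ell_2$ and $\xi_T\to0$. By (5),

$$
\liminf_T\Phi_T^{\lambda-\delta}(\mu)\ge(\kappa-\delta)\|z\|^2\ge0.
$$

So $\mu$ is not refutable at $\lambda-\delta$. ∎

**Statement 2.** Near a regular prior, $\kappa$ can be chosen uniformly. By continuity and (A.1), condition (B.2) holds for every pair of priors in a small enough neighborhood. By Lemma 4, being binding is locally constant on the regular set. ∎

**Statement 3.** By (9), $g_\mu\le g_{\bar\theta}$. If $\mu$ is regular and $P_\mu\preceq P_{\bar\theta}$, apply Lemma 4 with the point mass at $\bar\theta$.

Conversely, let $\mu$ be binding. Shift a $(\lambda+\delta)$-safe controller by the stationary trajectory of $\bar\theta$ from $\xi$. By (A.6),

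$$
\Phi_T^\lambda(\mu;z,\xi)\le\Phi_T^\lambda(\bar\theta;z,\xi)\le|\xi|_{P_{\bar\theta}}^2+o(1).
$$

Lemma 3 gives $P_\mu\preceq P_{\bar\theta}$. ∎

## Appendix C: Proof of Theorem 2, Statements 1 and 2

Fix $\lambda$ and a finite set $\mathcal N\subset\mathcal M$. A *position* $s=(\xi,q)$ consists of the stacked state and accounts $q\in\mathbb R^{\mathcal N}$. Each step updates $\xi$ and adds $\lambda|z_t|^2-|w_t^\theta|^2$ to $q_\theta$. A position is *solvent* if some deterministic controller keeps $\max_\theta q_\theta\le0$ at all times. Scaling the signals by $\kappa$ scales positions to $(\kappa\xi,\kappa^2q)$. Put $|s|=|\xi|^2+\max_\theta|q_\theta|$.

**Lemma 5.** *If $s$ is not solvent, there are $k\ge1$ and $\zeta>0$ with the following property. From every position within Euclidean distance $\zeta$ of $s$, and under every deterministic controller, the outputs giving $\max_\theta q_\theta\ge\zeta$ after $k$ steps have measure at least $\zeta$.*

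*Proof.* Call a position *bad* if it has this property for some $k,\zeta$. The bad set is open. If $q_\theta\ge\zeta$, the outputs with $|w_t^\theta|^2\le\zeta/2$ keep $q_\theta\ge\zeta/2$ and form an ellipsoid of fixed volume. Hence $k$ can be increased at the expense of $\zeta$, and every position with $\max_\theta q_\theta>0$ is bad.

Suppose that, at $s$, every input admits an output leading to a bad position. We claim that $s$ is bad. For $|u|$ sufficiently large, uniformly near $s$, all outputs with $|w_0^\theta|\le1$ give $q_\theta\ge1$. The remaining inputs form a compact set. Each has a neighborhood on which, uniformly near $s$, a ball of outputs leads into the defining neighborhood of one bad position. A finite subcover, a common horizon and Fubini's theorem prove the claim.

Thus, at each position that is not bad, the set of inputs with no bad successor is nonempty. This correspondence has a closed graph, so it has a Borel selection [21, Ch. 14]. The selection avoids bad positions forever. Every position that is not bad is therefore solvent. ∎

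**Statement 1.** Let $\lambda>\lambda_{\rm ad}$. For a fine enough net $\mathcal N$, (A.3) shows that $(0,0)$ is not solvent. Apply Lemma 5 to rescalings of a deterministic controller. For every $\kappa\ge1$, the outputs with $\max_\theta\Phi_k^\lambda(\theta)\ge\kappa^2\zeta$ have measure at least $\zeta$. Hence

$$
\sum_{\theta\in\mathcal N}\int e^{\Phi_k^\lambda(\theta)/2}dy=\infty.
$$

Averaging over a random seed preserves this. By (4), the expectation in (2) is infinite for some model at horizon $k$, and so at all later horizons. ∎

**Statement 2.** Choose $\lambda_1<\lambda$ at which $\mu$ is still binding, and let $P,\Gamma,r$ refer to $\lambda_1$. Choose a net $\mathcal N\supset\operatorname{supp}\mu$ fine enough for (A.3) with $\delta=(\lambda-\lambda_1)/2$. Define

$$
\varphi(s)=\mathbb E_\mu q+|\xi|_P^2.
$$

A controller that maintains solvency is $\lambda_1$-robust by (A.2) and (A.3). Lemma 3 therefore gives $\varphi(s)\le0$ at every solvent position.

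We next show that for each $\epsilon>0$ there are $k$ and $c_\epsilon>0$ such that, from every position and under every deterministic controller,

$$
\sum_{\theta\in\mathcal N}\int e^{q_\theta(k)/2}dy_0\cdots dy_{k-1}\ge c_\epsilon e^{(\varphi(s)-\epsilon|s|)/2}.
\tag{C.1}
$$

Take $c_0\ge1$ with $|\varphi(s)|\le c_0|s|$. Obtain $s'$ from $s$ by subtracting $\varphi(s)-\epsilon|s|-c_0$ from every account. Then

$$
\varphi(s')=\epsilon|s|+c_0,\qquad |s'|\ge1,\qquad \varphi(s')\ge\epsilon'|s'|,
$$

where $\epsilon'=\epsilon/(1+c_0+\epsilon)$. The compact set $\{|s|=1,\ \varphi(s)\ge\epsilon'\}$ contains no solvent position, so Lemma 5 provides common $k,\zeta$ on it. By scaling, the outputs taking $s'$ to $\max_\theta q_\theta\ge0$ in $k$ steps have measure at least $\zeta$. Restoring the subtracted amount proves (C.1).

Now let $\pi$ have finite costs, and choose numbers $h(\theta)>\lambda J_\lambda(\pi,\theta)+\log\det\Sigma_\theta$ on $\mathcal N$. By (4), for fixed $k$,

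$$
\sum_{\theta\in\mathcal N}\int e^{[\Phi_{T+k}^\lambda(\theta)-Th(\theta)]/2}dy\longrightarrow0,
\tag{C.2}
$$

where the integral also averages over the seed.

Apply (C.1) at time $T$ to the position $s_T$ with accounts $\Phi_T^\lambda(\theta)-Th(\theta)$. We have $|s_T|\le c_1(\|z\|_T^2+T)$, with $c_1$ independent of $\epsilon$. If $\epsilon c_1\le\lambda-\lambda_1$, then (5) gives

$$
\begin{aligned}
\varphi(s_T)-\epsilon|s_T|
&\ge\Phi_T^{\lambda_1}(\mu)+|\xi_T|_P^2-T(\mathbb E_\mu h+\epsilon c_1)\\
&\ge-\sum_{t<T}|r_t|_\Gamma^2-T(\mathbb E_\mu h+\epsilon c_1).
\end{aligned}
$$

Given the past, $r_t$ is a translate of $y_t$. Successive integration therefore bounds the left-hand side of (C.2) below by

$$
c_\epsilon\exp\big[-\tfrac T2(\log\det\Gamma+\mathbb E_\mu h+\epsilon c_1)\big].
$$

Hence $-\log\det\Gamma\le\mathbb E_\mu h+\epsilon c_1$. Letting $\epsilon$ and $h$ decrease to their limits gives $\lambda_1V_{\lambda_1}(\mu)\le\lambda\,\mathbb E_\mu J_\lambda(\pi,\theta)$. Finally, let $\lambda_1\uparrow\lambda$ and use Lemma 2. ∎

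## Appendix D: Proof of Theorem 3

**Step 1: The stopping rule.** Let $t_j$ be the starting times of the episodes. By (A.2), the true payoff $\Phi_T^{\lambda+\delta}(\theta)$ is at most the sum of the restarted episode payoffs at level $\lambda+2\delta$, plus $c\sum_{t_j\le T}|\xi_{t_j}^\theta|^2$.

By (A.1) and a geometric sum, this last term is at most $c'$ times the sum of $m_\tau$ over the completed episodes. Choose $\eta$ with $c'\eta\le\min(1,\delta)$. Then (11) gives

$$
f_T^{\lambda+\delta}(\theta)\le\sum_{j\ \rm completed}X_j(\theta)+f_{\rm current}^{\lambda+2\delta}(\theta).
\tag{D.1}
$$

Within an episode, let $T\le\tau$ and $\eta'=\eta(1-\rho)$. For $N_\mu\le n<T$, summing the failures of (11) gives

$$
\|z\|_n^2\ge\eta'\sum_{t=N_\mu}^n(1+\|z\|_t^2).
$$

Using this twice gives $\|z\|_n^2\ge\eta'^2(n-N_\mu+1)^2/2$. Therefore

$$
T\le N_\mu+\sqrt2\,\|z\|_T/\eta'\qquad(T\le\tau).
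\tag{D.2}
$$

**Step 2: One episode.** We choose its parameters so that, along every output sequence,

$$
f_T^{\lambda+4\delta}(\theta)\le C_\mu\quad(\theta\in\mathcal M,\ T\le\tau),
\tag{D.3}
$$

$$
\mathbb E_\mu f_\tau^{\lambda+4\delta}\le-3\quad(\text{if }\tau<\infty).
\tag{D.4}
$$

In probing mode, there are $N_\mu$ and $c_2>0$, independent of $\kappa$, such that $\Phi_T^{\lambda+6\delta}(\mu)\le-c_2\kappa^2$ for $T\ge N_\mu$. Robustness gives $\Phi_T^{\lambda+6\delta}(\theta)\le C\kappa^2$ for all $\theta,T$. Moreover,

$$
f_T^{\lambda+4\delta}(\theta)\le\Phi_T^{\lambda+6\delta}(\theta)+cT-\delta\|z\|_T^2.
$$

By (D.2), the sum of the last two terms is bounded above independently of $\kappa$. A large $\kappa$ gives (D.3) and (D.4).

In regulation mode, $d_t$ and $\xi_t^d$ are bounded, since they solve a stable system driven by inputs of size at most $R$. The remainder $z'$ is a trajectory of $\pi^\circ$. Its variables in (5) are $v'=v$ and $r'_t=r_t\mathbf 1_{\{|r_t|>R\}}$. Since $r'$ and $r-r'$ have disjoint supports, (5) yields

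$$
\Phi_T^{\lambda'}(\mu;z)=\Phi_T^{\lambda'}(\mu;z')-\sum_{t<T}|r_t-r'_t|_\Gamma^2+|\xi'_T|_P^2-|\xi_T|_P^2.
$$

The first term on the right is at most $-2\delta_0\|z'\|_T^2$. The terminal difference is at most $\delta_0\|z'\|_T^2+C$. Since $\alpha\|r'\|_T^2\le\delta_0\|z'\|_T^2$,

$$
\Phi_T^{\lambda'}(\mu;z)\le C-\sum_{t<T}\psi(r_t).
$$

As $R\to\infty$, $2\log\int e^{-\psi/2}\to-\log\det\Gamma$. By (10), we can fix $R$ so that $\mathbb E_\mu f_T^{\lambda'}\le C-c_3T$ with $c_3>0$. A large $N_\mu$ gives (D.4).

For an individual model, (A.2), safety and boundedness of $d$ give

$$
f_T^{\lambda'}(\theta)\le\Phi_T^{\lambda'+\delta_0}(\theta;z')+\alpha\|r'\|_T^2+CT\le CT.
$$

Thus $f_T^{\lambda+4\delta}(\theta)\le CT-3\delta\|z\|_T^2$, and (D.2) gives (D.3).

**Step 3: The outer loop.** Choose $\mathcal N$ so that every model has a neighbor in $\mathcal N$ satisfying (A.3), with values of $h$ differing by at most $\epsilon$.

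The forecast does not depend on $\theta$. By (D.2), the oscillation of $X$ over $\mathcal N$ is therefore at most $c_\mu(1+\|z\|_\tau^2)$. It follows from (D.4) that the episode for $\mu$ satisfies $\mathbb E_\nu X\le-1$ whenever $c_\mu\|\nu-\mu\|_1<\min(1,\delta)$. Finitely many such neighborhoods cover the simplex. Use these in Algorithm 1.

By (D.3), $X(\theta)\le C-\delta\|z\|_\tau^2$, with one constant for the finitely many episode types. So either $X\le0$ on $\mathcal N$, or $\|z\|_\tau^2\le C/\delta$ and the oscillation of $X$ is at most a fixed $\Omega>0$. In the second case, Hoeffding's lemma gives

$$
\mathbb E_\nu e^{\sigma X}\le e^{-\sigma+\sigma^2\Omega^2/8}.
$$

With $\sigma=8/\Omega^2$, we have $\mathbb E_\nu e^{\sigma X}\le1$ in both cases. Thus $\sum_{\theta\in\mathcal N}\exp(\sigma\sum_jX_j(\theta))$ never increases, and

$$
\sum_jX_j(\theta)\le\sigma^{-1}\log|\mathcal N|.
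$$

By (D.1) and (D.3), $f_T^{\lambda+\delta}\le C$ on $\mathcal N$, even if an episode never ends. The choice of the net gives $f_T^\lambda\le C+\epsilon T$ on $\mathcal M$. Substituting in (4) and using $\int\prod_{t<T}e^{-\ell_t/2}dy\le1$ gives the cost bound. ∎

## Appendix E: Proofs of Theorem 2, Statement 3, and Corollary 1

A $(\lambda+\delta)$-safe controller has $\Phi_T^\lambda(\theta)\le-\delta\|y\|_T^2$. By (4), its cost is bounded on $\mathcal M$. Hence $\mathcal R_\lambda(\beta)$ is finite for $\lambda<\lambda_{\rm ad}$. Statement 2 gives $\mathcal S_\lambda(\beta)\le\mathcal R_\lambda(\beta)$.

For $\lambda<\lambda'<\lambda_{\rm ad}$, the function

$$
h(\theta)=\lambda'\big(\beta(\theta)+\mathcal S_{\lambda'}(\beta)+\epsilon\big)+\log\det\Sigma_\theta
$$

satisfies (10). Applying Theorem 3 and letting $\epsilon\downarrow0$ gives

$$
\mathcal R_\lambda(\beta)\le\frac{\lambda'}\lambda\mathcal S_{\lambda'}(\beta)+\Big(\frac{\lambda'}\lambda-1\Big)\max|\beta|.
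$$

Thus $\lim_{\lambda\uparrow\lambda'}\mathcal R_\lambda(\beta)\le\mathcal S_{\lambda'}(\beta)$. Conversely, a prior binding at $\lambda'$ is binding at all slightly smaller levels, and its value is continuous. Statement 2 gives the reverse inequality, proving (8).

For each $\beta$, the monotone function $\gamma\mapsto\mathcal R_\gamma(\beta)$ has countably many discontinuities. It is also $1$-Lipschitz in $\beta$ for the supremum norm. A countable dense set of benchmarks therefore gives a common exceptional set. ∎

Finally, (8) and monotonicity imply

$$
\mathcal S_\gamma(\beta)\le\mathcal R_\gamma(\beta)\le\mathcal S_{\gamma'}(\beta)\qquad(\gamma_{\rm ad}<\gamma'<\gamma).
\tag{E.1}
$$

In the setting of Corollary 1, $P_\mu\preceq P_{\bar\theta}$ implies $\Gamma_\mu\succeq\Gamma_{\bar\theta}$, so $V_\gamma(\mu)\le J_\gamma^*(\bar\theta)$. Point masses are binding, and hence $\mathcal S_\gamma(0)=\max_\theta J_\gamma^*(\theta)$. This is continuous in $\gamma$ by Lemma 2 and compactness, so (E.1) proves the corollary. ∎
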